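# The Price of Pretending That Word Counts Are Independent

Claude

*Autonomous unpublished manuscript*

## Abstract

Many statistics of a text have the form $F=\sum_w f_w(c_w)$, where $c_w$ is the count of the word $w$. Let $F'$ be the sum of independent copies of the terms. We ask how the actual tail of $F'$ controls the tail of $F$ when the functions are arbitrary. For the unigram model we prove $P(F\ge x)\le K_\varepsilon P(F'\ge x)^{1/2-\varepsilon}$. Moreover, if an interval misses $F'$ with probability $\delta$, then after widening by a factor $\alpha$ it misses $F$ with probability $O(\sqrt\delta)$ for $\alpha>1$, and $O(\delta)$ for $\alpha>3$. The exponent $1/2$ and the factor 3 are optimal. These bounds replace a lemma of Drukh and Mansour (2005), which is false as stated.

The method covers every family that satisfies a Hölder inequality with exponent $r$, including read-$r$ families and random permutations. Without widening, the exponent is $(1-\varepsilon)/r$. The widening needed for any larger exponent is given exactly by a knapsack problem. For a constant penalty, the critical factor is $4r-3$.

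**Keywords:** unigram models, tail comparison, read-$r$ families, Chernoff bounds

## 1. Introduction and Overview

The error of a Good-Turing estimator and the empirical entropy of a text are both sums with one term for each word. The terms are dependent, because the counts add up to the sample size $m$. It is convenient to analyze such a sum as if they were independent, and one would like to know what this costs.

Drukh and Mansour (2005, Lemma 8) propose a very general answer. They state that if the counts are replaced by independent binomials with the same marginals, then for arbitrary functions $f_w$,

$$P(|F-E[F]|>t)\le 3\sqrt m\,P(|F'-E[F']|>t).$$

The right-hand side is an actual probability, so any method for independent sums could be used to bound it.

Unfortunately, the statement is false. Take two equally likely words. Let $f_1$ indicate that the first word fills the sample, and let $f_2$ indicate that the second is absent. For $t=1$ and $m\ge3$, the left-hand side is $2^{-m}$, and the right-hand side is only $3\sqrt m\,4^{-m}$. The published proof assumes that independent binomials, conditioned on their total, are multinomial. This is true of Poisson variables (see Mitzenmacher and Upfal, 2005), but these have different marginals.

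In the example, the true probability is the square root of the independent one. We ask whether this is the worst case, and how much an error bar must be widened to recover the lost confidence.

### 1.1 Tails at the Same Threshold

For functions that are monotone in a common direction, negative association transfers Chernoff bounds without loss (Dubhashi and Ranjan, 1998). Some other statistics can be treated as differences of monotone sums (Ben-Hamou et al., 2017).

For arbitrary functions, the standard tool is a Hölder inequality with an exponent $r$ that does not grow with the number of terms. Such inequalities were proved by Finner (1992) and Carlen et al. (2004, 2006); see Caputo and Salez (2024) for a general method. They bound the tail of $F$ by the $r$-th root of the *Chernoff bound* for $F'$. The inequalities of Janson (2004) and Gavinsky et al. (2015) are of this kind, and Duppala et al. (2023) and Saks et al. (2026) give extensions and refinements.

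The Chernoff bound can be far from the truth. For two independent indicators of probability $q$ and a threshold slightly above 1, it gives roughly $q$ instead of $q^2$. With rare large values, it can equal 1 while the tail is arbitrarily small. Our first result replaces it by the tail itself:

$$P(F\ge x)\le K_\varepsilon\,P(F'\ge x)^{(1-\varepsilon)/r}.$$

No moments are assumed, and $K_\varepsilon$ depends on $\varepsilon$ alone. For example, with $r=2$ this compares $\sum_i a_{i,\sigma(i)}$ for a random permutation $\sigma$ and for a random function $\sigma$, uniformly over all matrices.

### 1.2 Widening the Interval

Our second result determines when an inequality of the form

$$P(|F-a|>\alpha t)\le K\,P(|F'-a|>t)^{\gamma}\qquad(a\in\mathbb R,\ t>0)\tag{1}$$

holds. The closest results in form are the decoupling inequalities of de la Peña and Montgomery-Smith (1995). They compare actual tails for a different pair of objects, with constants that are not optimized. We know of no earlier determination of the trade-off between $\alpha$ and $\gamma$.

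For texts, the best exponent $\gamma\le1$ is a step function of $\alpha$:

| | $1<\alpha<3$ | $3<\alpha<5$ | $\alpha>5$ |
|---|---|---|---|
| Counts in one unigram sample | $1/2$ | $1$ | $1$ |
| Counts in documents with different distributions | $1/2$ | $3/4$ | $1$ |

The second row also holds for read-2 families. We do not settle what happens exactly at the critical values of $\alpha$, or when the $\varepsilon$ above can be removed. Our constants $K$ are large.

### 1.3 Model and Semantics

Given real random variables $Y_1,\dots,Y_N$, we let $Y_1',\dots,Y_N'$ be independent, with $Y_i'$ distributed as $Y_i$. A prime on a quantity or an event means that it is computed from $Y'$ instead of $Y$. Thus $F=\sum_iY_i$ and $F'=\sum_iY_i'$.

In the *unigram model*, $m$ words are drawn i.i.d. from a distribution $\{p_w\}$ on a finite vocabulary, and $Y_w=f_w(c_w)$. In the *corpus model*, the draws are independent but may have different distributions, and $Y_w$ is any function of the set $Z_w$ of positions at which $w$ appears. A *read-$r$ family* consists of functions of independent inputs, where each input is used by at most $r$ functions.

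### 1.4 Paper Organization

Section 2 collects the inequalities we need. Section 3 compares tails at the same threshold, and Section 4 finds the general trade-off. Section 5 treats the two models of text. Technical proofs are deferred to Appendix A.

## 2. Concentration Inequalities

Sections 3 and 4 use only the following property of the joint distribution.

**Definition 1** *Let $r\ge1$. A family $Y_1,\dots,Y_N$ is $r$-Hölder if, for all measurable $g_i\ge0$,*

$$E\Big[\prod_i g_i(Y_i)\Big]\le\prod_iE[g_i(Y_i)^r]^{1/r}.$$

The property survives applying a function to each variable, and appending independent variables.

**Lemma 2** *(Finner, 1992; Carlen et al., 2004, 2006) Every read-$r$ family is $r$-Hölder. The coordinates of a uniform point on a Euclidean sphere are 2-Hölder, and so are the values of a uniform permutation.*

The next lemma is a simple consequence of negative association.

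**Lemma 3** *In the corpus model, and hence in the unigram model, $\{Y_w\}$ is 2-Hölder.*

**Lemma 4** *(Harris, 1960) For independent real variables, two increasing events are non-negatively correlated, as are two decreasing events.*

A *union event on* a set of indices $\Gamma$ has the form $U=\{Y_i\in W_i\text{ for some }i\in\Gamma\}$. With $Q=\sum_{i\in\Gamma}P(Y_i\in W_i)$, we have $P(U')\ge1-e^{-Q}$, and therefore

$$P(U)\le\min(1,Q)\le2P(U').\tag{2}$$

Both main proofs separate a few large terms from a truncated sum, as is usual for independent variables (see Hitczenko and Montgomery-Smith, 2001). The following lemma bounds the two parts jointly.

**Lemma 5** *Let $Y$ be $r$-Hölder, and let $U_1,\dots,U_k$ be union events on disjoint sets $\Gamma_1,\dots,\Gamma_k$. Let $R=\prod_iR_i(Y_i)$, where $0\le R_i\le A$ and $E[R_i(Y_i)]=1$. For any $\tau>0$,*

$$P(U_1\cap\dots\cap U_k\cap\{R\ge\tau\})^r\le\frac{(2eA)^k}{\tau}\prod_jP(U_j').$$

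**Proof** Let $Q_j$ be the sum of probabilities associated with $U_j$. If some $Q_j=0$, the claim is trivial. By Equation (2) and $A\ge1$, we may drop the events with $Q_j\ge1$. Put

$$g_i^r=R_i\cdot\Big(1+\frac{\mathbf 1_{W_i}}{AQ_j}\Big)\quad\text{for }i\in\Gamma_j,$$

and $g_i^r=R_i$ for the other indices. For $i\in\Gamma_j$ we have $E[g_i^r]\le1+P(Y_i\in W_i)/Q_j$, so $\prod_iE[g_i^r]\le e^k$. On the event in question, $\prod_ig_i^r\ge\tau\prod_j(AQ_j)^{-1}$. Apply Markov's inequality to $\prod_ig_i$, followed by Definition 1 and Equation (2). ■

The last two lemmas concern independent variables. Their proofs use symmetrization and Cramér's change of measure, respectively.

**Lemma 6** *Suppose that 0 is a median of each $Y_i$, and let $\delta=P(|F'-a|>1)$. The probability that some set of at most $k$ of the $Y_i'$ has sum greater than 2 is at most $2^{2k+1}\delta$.*

**Lemma 7** *Let $0<\varepsilon\le1\le H$, $\Sigma>0$, and $\kappa=\varepsilon^2/(32H)$. Let $S$ be a sum of independent bounded variables $X_i\le\kappa$ with median 0 and $\sum_iE[X_i^2]\le\Sigma$. Put $I(s)=\sup_{\lambda\ge0}(\lambda s-\ln E[e^{\lambda S}])$. There is $\zeta=\zeta(\varepsilon,H,\Sigma)>0$ such that*

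$$P(S>s-\varepsilon)\ge\zeta e^{-I(s)}\qquad\text{for all }s\le E[S]+H.$$

## 3. Tails at the Same Threshold

This section proves our first main result.

**Theorem 8** *For every $\varepsilon\in(0,1)$ there is $K_\varepsilon$ such that, for every $r\ge1$, every real $r$-Hölder family, and every $x$,*

$$P(F\ge x)\le K_\varepsilon\,P(F'\ge x)^{(1-\varepsilon)/r}.$$

For integer $r$, taking $r$ identical copies of a rare indicator shows that the exponent cannot exceed $1/r$.

Since the threshold may not move, we cannot round the variables, and there is no natural scale at which to truncate them. Lemma 9 instead truncates a likelihood ratio. The proof of the theorem uses a sequence of such truncations, and pairs the truncated sum of one level with the large terms of the next.

**Lemma 9** *Let $A\ge e^2$ and $D>0$. Suppose that the $Y_i$ take finitely many values, and that more than $D/\ln2$ of them are uniform on two points. There are numbers $b_i$ and functions $0<R_i\le A$, with $E[R_i(Y_i)]=1$, such that $R=\prod_iR_i(Y_i)$ satisfies:*

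1. *$\ln R$ is a strictly increasing affine function of $S=\sum_i\min(Y_i,b_i)$.*
2. *$\sum_iP(Y_i>b_i)\le D/A$.*
3. *If $h\ge\sqrt{2(2+\ln A)D}$, then $P(R'\ge e^{D-h})\ge\frac12e^{-D-h}$.*

**Proof** For $\lambda>0$, let $R_i(y)=Ae^{-\lambda(b_i-y)_+}$, where $b_i$ is the unique number giving mean 1. It depends continuously on $\lambda$, and the first claim holds.

Let $\phi(y)=y\ln y-y+1\ge0$. As $\lambda\to0$, each $E[\phi(R_i)]$ tends to 0. As $\lambda\to\infty$, it tends to $\ln2$ for a variable uniform on two points. Hence we can choose $\lambda$ with $\sum_iE[\phi(R_i)]=D$. The second claim follows because $\phi(A)\ge A$.

Reweight the law of $Y'$ by $R'$. The coordinates remain independent, and $\ln R'$ has mean $D$. The elementary inequality $z^2\le(2+z_+)(e^{-z}-1+z)$ gives $y\ln^2y\le(2+\ln A)\phi(y)$ for $0<y\le A$. The variance of $\ln R'$ is therefore at most $(2+\ln A)D$. By Chebyshev's inequality, $|\ln R'-D|\le h$ with reweighted probability at least $1/2$. On this event the weight is at most $e^{D+h}$, which gives the third claim. ■

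**Theorem 8 Proof** We may assume that the $Y_i$ take finitely many values. For the general case, approximate each $Y_i$ by such functions of itself, apply the result at a threshold $y<x$, pass to the limit, and let $y\uparrow x$.

Write $\delta=P(F'\ge x)=e^{-L}$. Every possible value of $F$ is a possible value of $F'$, so the case $\delta=0$ is trivial. Fix an integer $n\ge\max(8,6/\varepsilon)$ and put $h=L/n$. We may assume that $L$ exceeds any given function of $n$, by enlarging $K_\varepsilon$.

Choose $g>0$ so that $F'$ takes no value in $[x-g,x)$. Append $N_0>2L/\ln2$ independent variables, uniform on $\{0,g/N_0\}$. This changes neither tail.

*The levels.* For $1\le\ell\le n+1$, apply Lemma 9 with $D=\ell h\le2L$ and $A=A_\ell$, where

$$\ln A_\ell=Ln^{\ell-n-4},\qquad k_\ell=2n^{n+4-\ell}.$$

Denote the results by $b_{\ell,i}$, $R^{(\ell)}$ and $S_\ell$, and set $R^{(0)}=A_0=1$. These choices give

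$$A_\ell^{k_\ell}=\delta^{-2},\qquad A_{\ell-1}^{k_\ell}\le e^{2h}.\tag{3}$$

Let $B_\ell=\{R^{(\ell)}\ge e^{(\ell-1)h}\}$. The event $B_0$ is certain, and $P(B_{n+1})^r\le\delta$ by Lemma 5 with $k=0$. For $\ell\ge1$, we have $B_\ell=\{S_\ell\ge s_\ell\}$ for some number $s_\ell$. Put

$$J_\ell=F-S_\ell=\sum_i(Y_i-b_{\ell,i})_+.$$

For large $L$, we have $2(2+\ln A_\ell)D\le8L^2/n^3\le h^2$. Hence $P(B_\ell')\ge\frac12e^{-(\ell+1)h}$. The events $B'_\ell$ and $\{J_\ell'\ge x-s_\ell\}$ are increasing, and together they imply $F'\ge x$. By Lemma 4,

$$P(J_\ell'\ge x-s_\ell)\le2\delta e^{(\ell+1)h}.\tag{4}$$

If $F\ge x$ and $B_{n+1}$ fails, there is an $\ell$ for which $B_{\ell-1}$ holds and $B_\ell$ fails. It thus suffices to bound, for each $\ell$, the probability of

$$B_{\ell-1}\cap\{J_\ell\ge x-s_\ell\}.\tag{5}$$

Fix $\ell$ and write $k=k_\ell$. Call $i$ a *jump* if $Y_i>b_{\ell,i}$.

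*The number of jumps.* For large $L$, its expectation is at most $2L/A_\ell\le A_\ell^{-1/2}$. Apply Definition 1 with $g_i^r$ equal to $A_\ell^{1/2}$ at a jump and to 1 otherwise. By Equation (3),

$$P(\text{more than }k\text{ jumps})^r\le eA_\ell^{-k/2}=e\delta.\tag{6}$$

*Separating the jumps.* We use color-coding (Alon et al., 1995). A random partition of the indices into classes $\Gamma_1,\dots,\Gamma_k$ separates any given set of at most $k$ indices with probability at least $k^{-k}$. Let $T_j=\max_{i\in\Gamma_j}(Y_i-b_{\ell,i})_+$, with $T_j=0$ for an empty class. When the jumps are separated, $J_\ell=\sum_jT_j$. Hence, for some fixed partition, the part of (5) with at most $k$ jumps has probability at most

$$k^k\,P\Big(B_{\ell-1}\cap\Big\{\sum_jT_j\ge x-s_\ell\Big\}\Big).\tag{7}$$

*Rounding probabilities.* Let $G_j(y)=P(T_j'\ge y)$. Let $d_j$ be the largest integer in $[0,kn]$ with $G_j(T_j)\le e^{-d_jh/k}$. Fix a vector $(d_j)$ arising from an outcome in which the $T_j$ take values $t_j$ with $\sum_jt_j\ge x-s_\ell$. We claim that

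$$\prod_je^{-d_jh/k}\le2\delta e^{(\ell+2)h}.\tag{8}$$

If some $d_j=kn$, the product is at most $\delta$. Otherwise it is at most $e^h\prod_jG_j(t_j)$. The $T_j'$ are independent and $J_\ell'\ge\sum_jT_j'$, so $\prod_jG_j(t_j)\le P(J'_\ell\ge x-s_\ell)$. Equation (4) now gives the claim.

For $d_j>0$, let $U_j=\{G_j(T_j)\le e^{-d_jh/k}\}$. Since $G_j$ is non-increasing, this is a union event on $\Gamma_j$, and $P(U_j')\le e^{-d_jh/k}$. Apply Lemma 5 with $R^{(\ell-1)}$. By Equations (3) and (8),

$$P\Big(B_{\ell-1}\cap\bigcap_{j:d_j>0}U_j\Big)^r\le(2e)^ke^{2h}\cdot e^{-(\ell-2)h}\cdot2\delta e^{(\ell+2)h}=2(2e)^k\delta^{1-6/n}.$$

Take $r$-th roots and sum over the at most $(kn+1)^k$ vectors $(d_j)$. This bounds (7) by $\delta^{(1-6/n)/r}$ times a function of $n$. Adding the bound from Equation (6), summing over $\ell$, and adding $P(B_{n+1})$ proves the theorem. ■

## 4. Widening the Interval

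A deviation of $F$ with probability $p$ may be made of several rare contributions. Assign cost $z$ to a contribution of probability $p^z$. Roughly, each cost is at most 1, and Definition 1 limits the total cost to $r$. With probability $p^{1/\gamma}$, the independent sum can reproduce any selection of total cost $1/\gamma$. This suggests the following definition.

**Definition 10** *Let $r\ge1$ be an integer and $0<\gamma\le1$. Consider finite lists of items with values $v_j\ge0$ and costs $z_j\in[0,1]$, where $\sum_jz_j\le r$. Let $u_r(\gamma)$ be the least $u$ such that every such list has a subset of cost at most $1/\gamma$ and value at least $\frac1u\sum_jv_j$.*

**Theorem 11** *If $\alpha>2u_r(\gamma)-1$, then Equation (1) holds for all real $r$-Hölder families, with $K=K(r,\alpha,\gamma)$. If $\alpha<2u_r(\gamma)-1$, it holds with no such $K$, even for read-$r$ families and $a=E[F]$.*

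The next lemma makes the threshold explicit for $\gamma>1/2$, and for all $\gamma$ when $r=2$. In particular, the critical factor for $\gamma=1$ is $4r-3$.

**Lemma 12** *We have $u_r(\gamma)=1$ for $\gamma\le1/r$. For $\gamma>1/r$ we have $u_r(\gamma)\le\lceil2r\gamma\rceil-1$, with equality if $\gamma>1/2$.*

**Proof** For $\gamma\le1/r$, the whole list is affordable. Otherwise, let $n=\lceil2r\gamma\rceil-1$. Starting from single items, merge two groups whenever their combined cost is at most $1/\gamma$. If $g\ge2$ groups remain, every pair costs more than $1/\gamma$, so $g/(2\gamma)<r$. Thus at most $n$ groups remain, and one has at least $1/n$ of the value.

For $\gamma>1/2$, take $n$ items of equal value, each with cost slightly above $1/(2\gamma)$. Only one is affordable. ■

**Theorem 11 Proof** We start with the positive part. Write $u=u_r(\gamma)$. By scaling and symmetry, it suffices to take $t=1$ and bound $P(F>a+\alpha)$. Let $\delta=P(|F'-a|>1)$. Constants in this proof depend only on $r,\alpha,\gamma$, and we may assume that $\delta$ is below any given positive constant.

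*Reductions.* Shift the variables, and $a$ with them, so that each has median 0. Lemma 6, applied to $Y$ and $-Y$ with $k=1$, and Equation (2) give $\sum_iP(|Y_i|>2)\le32\delta$. Clipping the variables to $[-2,2]$ therefore changes each tail by at most $32\delta$. Since $\gamma\le1$, we may assume $|Y_i|\le2$.

By the Berry-Esseen theorem, $P(|F'-a|\le1)=O(\mathrm{Var}(F')^{-1/2})$, so $\mathrm{Var}(F')$ is bounded. A mean lies within one standard deviation of a median. Hence $\sum_iE[Y_i^2]\le\Sigma$ for an absolute constant $\Sigma$.

Choose $\varepsilon\in(0,1]$ with $3\varepsilon\le(\alpha+1)/u-2$. Put $H=\alpha+2$, and take $\kappa\le\varepsilon$ and $\zeta$ from Lemma 7. Choose $M$ with $\sum_{j\le M}\kappa/j>2u$.

*Types.* Sort the values in an outcome as $y_{(1)}\ge y_{(2)}\ge\cdots$, breaking ties by index. Let $k\in\{0,\dots,\min(M,N)\}$ be maximal such that $y_{(j)}>\kappa/j$ for all $j\le k$.

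- If $k=M$, put $v_j=\kappa/j$.
- If $k<M$, put $\eta=\kappa/(k+1)$, and let $v_j$ be $y_{(j)}$ rounded down to a multiple of $\eta$. All values beyond the first $k$ are then at most $\eta$.

In both cases $v_j\ge\kappa/M$. The *type* $(k,v_1,\dots,v_k)$ has a bounded number of possible values. A random partition into $k$ classes places the index of $y_{(j)}$ in $\Gamma_j$, for all $j\le k$, with probability $k^{-k}$.

We can therefore fix a type and a partition for which the following event $\mathcal E$ has probability $p\ge P(F>a+\alpha)/K$: we have $F>a+\alpha$, the type is the fixed one, and the indices are placed as described. We assume $p>0$, and must show $p=O(\delta^\gamma)$.

Let $U_j=\{Y_i\ge v_j\text{ for some }i\in\Gamma_j\}$ and $\pi_j=P(U_j')$. Every $U_j$ contains $\mathcal E$, so $p\le2\pi_j$ by Equation (2).

*The truncated sum.* Suppose $k<M$. Let $S=\sum_i\min(Y_i,\eta)$ and $\mu=E[S]$, and let $I$ be the function of Lemma 7 for $S'$. We first show that

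$$\mu\ge a-1-\varepsilon.\tag{9}$$

The probabilities $P(Y_i>\eta)$ are at most $1/2$, and their sum is at most $\Sigma/\eta^2$. Thus all the $Y_i'$ are at most $\eta$ with probability at least $4^{-\Sigma/\eta^2}$. By Cantelli's inequality, $S'\le\mu+\varepsilon$ with probability at least $\varepsilon^2/(\Sigma+\varepsilon^2)$. Both events are decreasing. By Lemma 4, $P(F'\le\mu+\varepsilon)$ is at least a positive constant, and so exceeds $\delta$. This proves Equation (9).

On $\mathcal E$ we have $F=S+\sum_{j=1}^k(y_{(j)}-\eta)$, so $S>a+\alpha-\sum_{j=1}^kv_j$. Put

$$s=\max\Big(\mu,\ a+\alpha-\kappa-\sum_{j=1}^kv_j\Big),\qquad v_0=s-\mu,\qquad I_0=I(s).$$

Equation (9) gives $v_0\le H$. Apply Lemma 5 with $R_i$ proportional to $e^{\lambda\min(Y_i,\eta)}$. Since the medians are 0, we may take $A=2e^{\lambda\eta}$. Optimizing over $\lambda\ge0$, and using $k\eta\le\kappa$ and $I(\mu)=0$, we obtain

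$$p^r\le(4e)^Me^{-I_0}\prod_{j=1}^k\pi_j.\tag{10}$$

If $k=M$, put $v_0=I_0=0$. Then Equation (10) follows from Lemma 5 with $R=1$.

*The selection.* Let $q=p/(4e)^M$. Give item $j$ the value $v_j$ and the cost $\log_q\pi_j\le1$. Add $r$ items, each with value $v_0/r$ and cost $I_0/(r\ln(1/q))$. By Equation (10), the total cost is at most $r$, so the added items also cost at most 1 each. Definition 10 yields $J\subseteq\{1,\dots,k\}$ and $\theta\in[0,1]$ with

$$e^{-\theta I_0}\prod_{j\in J}\pi_j\ge q^{1/\gamma},\qquad\theta v_0+\sum_{j\in J}v_j\ge\frac1u\sum_{j=0}^kv_j.\tag{11}$$

If $k=M$, then $\sum_{j\in J}v_j>2$. The events $U_j'$ are independent, so Lemma 6 gives $q^{1/\gamma}\le2^{2M+1}\delta$, as required.

If $k<M$, convexity gives $I(\mu+\theta v_0)\le\theta I_0$. By Lemmas 4 and 7, with probability at least $\zeta q^{1/\gamma}$, all the events $U_j'$ with $j\in J$ occur and $S'>\mu+\theta v_0-\varepsilon$. In that case,

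$$F'\ge S'+\sum_{j\in J}(v_j-\eta)>\mu+\frac{a+\alpha-\varepsilon-\mu}{u}-2\varepsilon\ge a-1+\frac{\alpha+1}{u}-3\varepsilon\ge a+1.$$

The third inequality uses Equation (9) and $u\ge1$. Hence $\zeta q^{1/\gamma}\le\delta$, and the positive part follows.

*The negative part.* Let $\alpha<2u-1$. After scaling the values, there is a list of $n$ items with total value above $\alpha+1$, in which every affordable subset has value at most 2. As the list is finite, there is $\beta>1/\gamma$ such that every subset of value above 2 costs at least $\beta$.

Lay half-open arcs of lengths $z_j$ end to end around a circle of circumference 1, as in the scheduling rule of McNaughton (1959). No point is covered more than $r$ times. Place a Poisson process of rate $\ln(1/p)$ on the circle. Let $Y_j=v_j$ if arc $j$ is empty, and $Y_j=0$ otherwise. This is a read-$r$ family, whose inputs are the pieces between consecutive endpoints.

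The whole circle is empty with probability $p$, and then $F>\alpha+1$. On the other hand, $P(|F'-1|>1)\le2^np^\beta$. Append an independent variable that is nonzero with probability at most $p^\beta$ and makes $E[F]=1$. With $a=t=1$, the left-hand side of Equation (1) is at least $p(1-p^\beta)$. The right-hand side is $O(p^{\beta\gamma})=o(p)$ as $p\to0$. ■

## 5. Word Counts

We now establish the table of Section 1.2. Theorem 13 shows that the unigram model behaves better than a general 2-Hölder family. Theorem 15 shows that the corpus model does not.

**Theorem 13** *In the unigram model, Equation (1) holds with $\gamma=1/2$ for $\alpha>1$, and with $\gamma=1$ for $\alpha>3$, where $K$ depends only on $\alpha$. For $\alpha<3$ and $\gamma>1/2$ it fails, even with two words and $a=E[F]$.*

Drukh and Mansour (2005) use their Lemma 8 only through their Lemma 24. Theorem 13 restores the latter up to absolute constants, so the error does not affect their rates for the $k$-hitting mass.

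The improvement over Theorem 11 comes from the next lemma.

**Lemma 14** *There is an absolute constant $C$ with the following property in the unigram model. For distinct words $w_1,\dots,w_k$ and jointly possible counts $y_1,\dots,y_k$, the set $\{1,\dots,k\}$ can be split into two parts, each part $J$ satisfying*

$$P(c_{w_j}=y_j\text{ for all }j\in J)\le C^k\prod_{j\in J}P(c_{w_j}=y_j).\tag{12}$$

**Theorem 13 Proof** The first claim follows from Lemma 3, Theorem 11 and Lemma 12.

For the second, repeat the proof of Theorem 11 with $r=2$, $\gamma=1$ and $u=2$. Definition 10 was used only to obtain Equation (11), so we need another derivation of that equation.

Include in the type the split $(J_1,J_2)$ that Lemma 14 assigns to the $k$ leading words and their counts. The number of types remains bounded. Let $Q_j=\sum_{w\in\Gamma_j}P(Y_w\ge v_j)$. Since $Q_j\le\Sigma/v_j^2=O(1)$, Equation (2) gives $Q_j=O(\pi_j)$.

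For either part $J$, take a union bound over the choices $(w_j,y_j)_{j\in J}$ that satisfy $w_j\in\Gamma_j$, $f_{w_j}(y_j)\ge v_j$ and Equation (12). This gives

$$p\le C^k\prod_{j\in J}Q_j=O\Big(\prod_{j\in J}\pi_j\Big).$$

Take $q=p/K$ for a sufficiently large constant $K$. Each of $J_1,J_2$ then costs at most 1. By Equation (10), their costs and the cost $I_0/\ln(1/q)$ of the truncated sum add up to at most 2. Hence there is $\theta\in[0,1]$ for which both selections $(J_1,\theta)$ and $(J_2,1-\theta)$ cost at most 1. One of them has at least half the value, which is Equation (11).

For the last claim, take two equally likely words and even $m$. Let both functions indicate the count $m/2$, which has probability $\rho=\Theta(m^{-1/2})$. Add to $f_1$ a multiple of the indicator of the count $m$, chosen so that $E[F]=1/2$. With $a=t=1/2$, the independent tail is at most $\rho^2+2^{-m}$, while $F-a=3t$ with probability at least $\rho$. Let $m\to\infty$. ■

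**Theorem 15** *In the corpus model, Equation (1) holds with $\gamma=1/2$ for $\alpha>1$, with $\gamma=3/4$ for $\alpha>3$, and with $\gamma=1$ for $\alpha>5$, where $K$ depends only on $\alpha$. It fails for $\alpha<3$ and $\gamma>1/2$, and for $\alpha<5$ and $\gamma>3/4$, even with $a=E[F]$.*

**Proof** The positive claims follow from Lemma 3, Theorem 11 and Lemma 12. The first negative claim is part of Theorem 13.

For the second, take three words and three documents of even length $n$, one document for each pair of words. Each document uses its two words with equal probabilities. Let $Y_w$ indicate that $w$ fills exactly half of each of its two documents. A document is evenly split with probability $\rho=\Theta(n^{-1/2})$. Thus $P(F=3)=\rho^3$, whereas $P(F'\ge2)\le3\rho^4$.

Modify $Y_1$ on the event, of probability $4^{-n}$, that word 1 fills both its documents, so that $E[F]=1/2$. With $a=t=1/2$, the independent tail is $O(\rho^4)$, while $F-a=5t$ with probability at least $\rho^3$. Let $n\to\infty$. ■

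## Appendix A. Technical Proofs

### A.1 Concentration Inequalities

**Lemma 3 Proof** For a single draw, each $Z_w$ is a bit, and these bits are negatively associated (Dubhashi and Ranjan, 1998). Every function of a bit is monotone. Split $\prod_wg_w$ into its non-decreasing factors and its remaining factors, and apply the Cauchy-Schwarz inequality. Within each group, negative association gives $E[\prod g_w^2]\le\prod E[g_w^2]$.

For $m$ draws, let $E_m$ denote expectation over the last draw. The case just proved gives $E_m[\prod_wg_w]\le\prod_wE_m[g_w^2]^{1/2}$. The factor of $w$ depends only on the positions of $w$ among the first $m-1$ draws, so induction applies. ■

**Lemma 6 Proof** Let $Y''$ be an independent copy of $Y'$, and let $\Delta_i=Y_i'-Y_i''$. Given $Y'$ containing a set $J$ as described, with probability at least $2^{-k}$ we have $Y_i''\le0$ throughout $J$. Then $\sum_{i\in J}|\Delta_i|>2$.

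Now condition on absolute values $(|\Delta_i|)$ for which such a set exists, and fix one. The signs are independent and uniform. With probability at least $2^{-k-1}$, all signs in the set are positive and the remaining sum is non-negative. Then $F'-F''>2$. Finally, $P(F'-F''>2)=\frac12P(|F'-F''|>2)\le\delta$. ■

**Lemma 7 Proof** Let $\psi(\lambda)=\ln E[e^{\lambda S}]$, and let $P_\lambda$ have density $e^{\lambda S-\psi(\lambda)}$. Under $P_\lambda$, the mean and variance of $S$ are the derivatives $\dot\psi(\lambda)$ and $\ddot\psi(\lambda)$, and

$$\ddot\psi(\lambda)\le\sum_i\frac{E[X_i^2e^{\lambda X_i}]}{E[e^{\lambda X_i}]}.\tag{13}$$

Put $g(x)=e^{\lambda x}-1$, where $\lambda>0$. Since $z/(1-e^{-z})\le1+z_+$, we have $x^2e^{\lambda x}\le(\kappa+1/\lambda)\,xg(x)$ for $x\le\kappa$.

A variable $X$ with median 0 is an equal mixture of variables $X^+\ge0$ and $X^-\le0$, which we take independent. Expressing the covariance through two independent copies, and keeping only pairs from opposite halves, gives

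$$\mathrm{Cov}(X,g(X))\ge\tfrac14E[(X^+-X^-)(g(X^+)-g(X^-))]\ge\tfrac12E[Xg(X)].$$

Substituting both bounds in Equation (13),

$$\ddot\psi(\lambda)\le2(\kappa+1/\lambda)\big(\dot\psi(\lambda)-\dot\psi(0)\big).\tag{14}$$

There are three cases. If $\dot\psi<s-\varepsilon/2$ everywhere, then $I(s)=\infty$ and the claim is trivial.

If $\dot\psi(\lambda)=s-\varepsilon/2$ for some $\lambda\ge1/\kappa$, Equation (14) gives $\ddot\psi(\lambda)\le4\kappa H=\varepsilon^2/8$. By Chebyshev's inequality, $P_\lambda(s-\varepsilon<S<s)\ge1/2$. Hence $P(S>s-\varepsilon)\ge\frac12e^{\psi(\lambda)-\lambda s}\ge\frac12e^{-I(s)}$.

Otherwise, $\dot\psi(\lambda)\ge s-\varepsilon/2$ at $\lambda=1/\kappa$. The denominators in Equation (13) are at least $1/2$, so $\ddot\psi\le2e^2\Sigma$ on $[0,2\lambda]$. Cantelli's inequality bounds $P_\lambda(S>s-\varepsilon)$ below by a positive constant. By the Cauchy-Schwarz inequality,

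$$P_\lambda(S>s-\varepsilon)^2\le P(S>s-\varepsilon)\,e^{\psi(2\lambda)-2\psi(\lambda)}\le P(S>s-\varepsilon)\,e^{2e^2\Sigma/\kappa^2}.$$

Since $I(s)\ge0$, the claim follows. ■

### A.2 Word Counts

**Lemma 14 Proof** Words with constant counts can be ignored, so assume $0<p_w<1$. Write $y_w$ for the prescribed count of $w$, and put $\mu_w=mp_w$ and $\sigma_w^2=mp_w(1-p_w)$. Call $w$ *high* if $y_w\ge\mu_w$, and *low* otherwise. Call it *typical* if $|y_w-\mu_w|\le2\sigma_w$.

Let $w^*$ have the largest prescribed count. The first part consists of $w^*$, followed by the other atypical words on the same side (high or low) as $w^*$. The second consists of the remaining atypical words, followed by the remaining typical words.

Fix a word $w$, and drop its subscript from $p_w,\mu_w,\sigma_w$. Let its predecessors in its part have total probability $\bar p$ and total prescribed count $\bar y$. Given their counts, $c_w\sim Bin(n,p/(1-\bar p))$, where $n=m-\bar y$. Let $\varphi(y)$ be the ratio of the conditional to the unconditional probability of $c_w=y$. By the chain rule, it suffices to show $\varphi(y_w)=O(1)$.

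By Stirling's formula, uniformly in $0\le y\le n$,

$$P(Bin(n,\pi)=y)=\Theta\left(\sqrt{\frac{n+1}{(y+1)(n-y+1)}}\right)e^{-n\,KL(y/n\,\|\,\pi)}.\tag{15}$$

Since $m\,KL(y/m\,\|\,p)\le(y-\mu)^2/\sigma^2$, every integer $y\in[0,m]$ with $|y-\mu|\le2\sigma$ satisfies

$$P(c_w=y)=\Omega\big((\min(y,m-y)+1)^{-1/2}\big).\tag{16}$$

For $w=w^*$, we have $\varphi=1$. If $w\ne w^*$ is typical, then $w^*$ lies in the other part, so $n-y_w\ge y_{w^*}\ge y_w$. By Equation (15), the conditional probability is $O((y_w+1)^{-1/2})$. Equation (16) then gives $\varphi(y_w)=O(1)$.

Now let $w$ be atypical. All its predecessors are on its side. We have $p+\bar p<1$, since otherwise their deviations and that of $w$ would sum to zero. Direct calculation gives

$$\frac{\varphi(y+1)}{\varphi(y)}=\frac{1-\bar y/(m-y)}{1-\bar p/(1-p)}.\tag{17}$$

This is at most 1 when the words are high and $y\ge\mu$, and at least 1 when they are low and $y\le\mu$. Thus $\varphi(y)\ge\varphi(y_w)$ for every integer $y$ between $\mu$ and $y_w$. Since $E[\varphi(c_w)]=1$,

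$$\varphi(y_w)\le1/P(c_w\text{ lies between }\mu\text{ and }y_w).$$

Note that $\min(\mu,m-\mu)\le2\sigma^2$. If $\sigma\ge1/2$, this range contains at least $\sigma$ integers within $2\sigma$ of $\mu$. Each has probability $\Omega(1/\sigma)$ by Equation (16), so $\varphi(y_w)=O(1)$. If $\sigma<1/2$, one of two cases applies.

- *$\mu<1/2$.* Then $P(c_w=0)>1/2$, so $\varphi(0)\le2$. If $y_w\ge1$, the words are high and $m(1-\bar p)\ge m-\bar y\ge1>2mp$. Equation (17) gives $\varphi(1)/\varphi(0)\le(1-\bar p)/(1-\bar p-p)\le2$. Hence $\varphi(y_w)\le\varphi(1)\le4$.
- *$m-\mu<1/2$.* Then $P(c_w=m)>1/2$, so $\varphi(m)\le2$. If $y_w<m$, the words are low, and $\bar y\le m\bar p<1/2$ forces $\bar y=0$. The conditioning event contains $\{c_w=m\}$, so $\varphi(y_w)\le2$. ■
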